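\documentclass[11pt]{article}
\usepackage[a4paper, total={16cm, 24cm}]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\maxan}{\textsc{Max-AN}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}

\title{More Than $(k-1)^m$ Distinct Votes over $m$ Candidates\\ Force a Hidden Antagonism over $k$ of Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ordinal election hides an antagonism over $k$ candidates if two equally large, nonempty groups of voters rank these candidates in exactly opposite orders. We ask how diverse an election can be without hiding one. For all $2\le k\le m$, we prove that every election with $m$ candidates and more than $(k-1)^m$ distinct votes has such an antagonism. For each fixed $k$ this is optimal up to a factor polynomial in $m$, whereas the classical pattern-avoidance bound has base $(k-1)^2$. The proof is algebraic, and it also shows that a convex subset of $[0,1]^m$ in which no point has $k$ equal coordinates has volume at most $(k-1)^m/m!$. We then turn to the number of antagonized voters. For fixed $k$ and $\varepsilon>0$ and large $m$, an election of at least $(m!)^{\varepsilon}$ pairwise distinct votes has an antagonism involving a constant share of its voters, and the guaranteed share necessarily tends to zero with~$\varepsilon$.
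\end{abstract}

\section{Introduction}

A population can disagree in two different senses. It can be \emph{diverse}, meaning that many different rankings occur. It can also be \emph{antagonized}, meaning that on some list of options one group wants precisely the opposite of another. The first does not obviously lead to the second. If all guests of a restaurant agree on how to rank the meat dishes, and also on how to rank the fish dishes, then they can still submit exponentially many different rankings of the menu. Yet no two of them rank three dishes in opposite orders. How much diversity does it take to make antagonism unavoidable?

This question arises from the work of Janeczko, Lang, Lisowski, and Szufa~\cite{JLLS}, who search elections for three kinds of hidden subelections: identities, clones, and antagonisms. In their experiments, the values for impartial culture (uniformly random votes) play the role of a lower bound, with the caveat that smaller values are technically possible. For identities and clones, an averaging argument justifies this baseline when there are many voters (see Section~\ref{sec:prelim}). For antagonism, averaging gives nothing. It produces a popular order of some candidates, but says nothing about the reverse order. Any lower bound has to depend on how diverse the election is.

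\begin{example}\label{ex:running}
Consider the following election with four candidates and six voters:
\begin{align*}
v_1&: a\succ b\succ c\succ d, & v_2&: a\succ c\succ b\succ d, & v_3&: a\succ c\succ d\succ b,\\
v_4&: c\succ a\succ b\succ d, & v_5&: c\succ a\succ d\succ b, & v_6&: c\succ d\succ a\succ b.
\end{align*}
The pair $\{a,c\}$ splits the voters into two opposed halves. No triple is ranked in opposite orders by any two voters, because every triple contains one of the unanimous pairs $a\succ b$ and $c\succ d$.
\end{example}

The votes in Example~\ref{ex:running} are all the ways of shuffling two ordered piles. With $m$ candidates in $k-1$ piles we get roughly $(k-1)^m$ votes and no antagonism over $k$ candidates. We show that no election does substantially better.

\paragraph{Our Contribution.}
Our main result (Theorem~\ref{thm:main}) is that, for all $2\le k\le m$, more than $(k-1)^m$ distinct votes over $m$ candidates force an antagonism over $k$ candidates. The pile elections show that this threshold cannot be lowered by more than a factor of $(m+1)^{k-2}$. Equivalently, $N\ge2$ distinct votes force an antagonism over $\lceil N^{1/m}\rceil$ candidates. This number is optimal up to an additive $1$ when $m$ is large compared to it (Corollary~\ref{cor:size}).

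The proof replaces rankings by score vectors, so that a $k$-way tie in the sum of two vectors reveals an antagonism. We construct a polynomial that vanishes on all sums without such a tie, and exploit the positivity of its leading form. The same argument determines, for fixed $k$ and up to a polynomial factor, the largest volume of a convex subset of the cube in which no point has $k$ equal coordinates (Corollary~\ref{cor:volume}).

We then bound the number of antagonized voters for fixed $k$. Once $N\ge 2(k-1)^m$, it is at least $N/\mathrm{poly}(m)$ (Corollary~\ref{cor:many}). For pairwise distinct votes and large $m$, it is within a constant factor of the impartial culture baseline if $N\ge(m!)^\varepsilon$, but this factor must deteriorate as $\varepsilon\to0$ (Theorem~\ref{thm:share}).

\paragraph{Related Literature.}
Hidden antagonisms were introduced in~\cite{JLLS}, where detecting them is shown to be NP-complete, and fixed-parameter tractable in the number of voters or of candidates. We know of no earlier work on the extremal question itself. The best bound that we can extract from the literature comes from pattern avoidance. Number the candidates according to one vote. If there is no antagonism over $k$ candidates, then no vote has a decreasing subsequence of length $k$. There are at most $(k-1)^{2m}$ such permutations, and Regev~\cite{Regev} showed that for fixed $k$ their number is $\Theta\big((k-1)^{2m}/m^{k(k-2)/2}\big)$. Thus comparing every vote with a single reference vote cannot give a base below $(k-1)^2$. Using all pairs of votes, we reach the optimal base $k-1$.

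The analogous question for identities is that of long common subsequences in sets of permutations, studied by Beame, Blais, and Huynh-Ngoc~\cite{BBH} and by Bukh and Zhou~\cite{BZ}. It behaves very differently, as already three votes contain two that agree on $m^{1/3}$ candidates. Despite their name, the \emph{reverse-free} families of F\"uredi, Kantor, Monti, and Sinaimeri~\cite{FKMS} and Cibulka~\cite{Cibulka} are a different notion: there, two symbols may not be exchanged between the same two positions.

Convex sets without $k$ equal coordinates arise in the work of Bj\"orner, Lov\'asz, and Yao~\cite{BLY} on linear decision trees. Their volume argument gave an $\Omega(m\log(m/k))$ lower bound for $k=O(m^{1/4-\varepsilon})$, and they used topology for larger $k$; see also~\cite{BL}.

Our proof borrows three ideas. Bounding a set through a polynomial that vanishes on its sumset is the method of Alon, Nathanson, and Ruzsa~\cite{ANR}. The observation that each monomial of $F(x+y)$ has low degree in $x$ or in $y$ is central to the work of Croot, Lev, and Pach~\cite{CLP}. The positivity of complete homogeneous symmetric polynomials of even degree is due to Hunter~\cite{Hunter}, and their expression through exponential random variables is also known (see, e.g., Barvinok~\cite{Barvinok}). We prove all that we need from these sources.

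\section{Antagonism Subelections}\label{sec:prelim}

We write $[t]=\{1,\dots,t\}$. The symbol $\log$ denotes the binary logarithm.

\paragraph{Elections.}
In an election $E=(C,V)$, each voter in $V$ casts a \emph{vote}, that is, a strict linear order on the candidate set $C$. Throughout, $m=|C|$, $n=|V|$, and $2\le k\le m$. We write $N(E)$ for the number of distinct votes.

\paragraph{Antagonism.}
For a tuple $t=(t_1,\dots,t_k)$ of distinct candidates, let $\bar t=(t_k,\dots,t_1)$. A voter \emph{supports} $t$ if their vote has $t_1\succ\dots\succ t_k$, and $n(t)$ is the number of supporters. An \emph{antagonism over $k$ candidates} consists of such a tuple $t$, together with $r$ supporters of $t$ and $r$ supporters of $\bar t$, for some $r\ge1$. As in~\cite{JLLS}, we denote the largest number of voters in one by
\[
\maxan(E,k)=2\max_t\,\min\{n(t),n(\bar t)\}.
\]
We say that $E$ is \emph{$k$-antagonism-free} if $\maxan(E,k)=0$.

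\paragraph{The Impartial Culture Baseline.}
In every election, some $k$-tuple is supported by at least a $1/k!$ share of the voters. Likewise, some $k$-set is ranked contiguously (is a clone set) by at least an $(m-k+1)/\binom mk$ share. By the law of large numbers, impartial culture attains both bounds in the limit when $m$ is fixed and $n\to\infty$. In the same limit it has $\maxan(E,k)/n\to 2/k!$, and this is the baseline to which we compare.

\section{Forcing Hidden Antagonism}\label{sec:main}

This section is devoted to the following result.

\begin{theorem}\label{thm:main}
Let $2\le k\le m$. Every $k$-antagonism-free election with $m$ candidates has at most $(k-1)^m$ distinct votes, and some such election has at least $(k-1)^m/(m+1)^{k-2}$ distinct votes.
\end{theorem}

\subsection{Pile Elections}

We begin with the construction. For $1\le d\le m$, divide the candidates into $d$ piles whose sizes $m_1,\dots,m_d$ differ by at most one, and fix an order on each pile. The \emph{pile election} $P_{m,d}$ has one voter for each ranking that respects all these orders. Example~\ref{ex:running} shows $P_{4,2}$.

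\begin{proposition}\label{prop:piles}
The election $P_{m,d}$ has no antagonism over more than $d$ candidates, and
\[
N(P_{m,d})=\frac{m!}{m_1!\cdots m_d!}\ \ge\ \max\left\{\frac{d^m}{(m+1)^{d-1}},\ \Big(\frac de\Big)^m\right\}.
\]
\end{proposition}

\begin{proof}
Among more than $d$ candidates, two share a pile and are ranked in the same way by everybody. The multinomial expansion of $d^m=(1+\dots+1)^m$ has at most $(m+1)^{d-1}$ terms, and a balanced term is largest. This gives the first bound.

Since $m!\ge(m/e)^m$, the second bound follows once we show $\prod_i m_i!\le(m/d)^m$. Let $r=\lfloor m/d\rfloor$. If $r\ge2$, then the AM--GM inequality gives $(m_i!)^{1/m_i}\le (m_i+1)/2\le (r+2)/2\le m/d$ for each $i$. If $r=1$, then $\prod_i m_i!=2^{m-d}\le e^{m-d}\le(m/d)^m$, because $\ln x\ge1-1/x$.
\end{proof}

\begin{remark}
Suppose that an election contains \emph{all} rankings consistent with its unanimous pairs, which form the unanimity graph of~\cite{JLLS}. Then the upper bound in Theorem~\ref{thm:main} is the familiar fact that a partial order of width $d$ has at most $d^m$ linear extensions. In general, however, the unanimity graph is of no help. For instance, the $m$ cyclic shifts of one ranking have no unanimous pair, and yet they are $3$-antagonism-free.
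\end{remark}

\subsection{Sums Without Large Ties}

Call a vector \emph{$d$-scattered} if no value occurs in more than $d$ of its coordinates. We will bound the size of a set of vectors all of whose pairwise sums are $d$-scattered.

For a vector $\alpha$ of $m$ nonnegative integers, we write $s^\alpha=\prod_i s_i^{\alpha_i}$, $|\alpha|=\sum_i\alpha_i$, and $\alpha!=\prod_i\alpha_i!$. The \emph{complete homogeneous symmetric polynomial} of degree $j$ is $h_j(s)=\sum_{|\alpha|=j}s^\alpha$. As formal power series in $z$,
\[
\sum_{j\ge0}h_j(s)z^j=\prod_{i=1}^m\frac1{1-s_iz}.
\]

\begin{lemma}\label{lem:vanish}
Let $T\subseteq\R$ be finite and let $d$ be a positive integer with $d|T|\ge m$. For every integer $j>d|T|-m$ there is a real polynomial $F_j$ in $m$ variables such that $F_j-h_j$ has degree less than $j$, and $F_j(s)=0$ for all $d$-scattered $s\in T^m$.
\end{lemma}

\begin{proof}
Define the polynomials $F_j$ by
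\begin{equation}\label{eq:gf}
\sum_{j\ge0}F_j(s)z^j=\frac{\prod_{\theta\in T}(1-\theta z)^d}{\prod_{i=1}^m(1-s_iz)}.
\end{equation}
The numerator has the form $1+\gamma_1z+\gamma_2z^2+\cdots$, with coefficients that do not depend on $s$. Hence $F_j=h_j+\gamma_1h_{j-1}+\dots+\gamma_jh_0$, which gives the first claim. If $s\in T^m$ is $d$-scattered, then the $m$ factors of the denominator cancel against $m$ of the $d|T|$ factors of the numerator. So the right-hand side of~\eqref{eq:gf} is a polynomial in $z$ of degree at most $d|T|-m$, and its coefficient at $z^j$ is zero.
\end{proof}

\begin{example}
For $m=2$, $d=1$, and $T=\{2,3,4\}$ we get $F_2(s)=s_1^2+s_1s_2+s_2^2-9(s_1+s_2)+26$. Its zero set is an ellipse through the six off-diagonal points of $T^2$.
\end{example}

Next, let $K\subseteq\R^m$ be finite and let $\mu\colon K\to\R$ be not identically zero. The \emph{order} of $\mu$ is the least $D$ such that $\sum_{x\in K}\mu(x)x^\alpha\ne0$ for some $\alpha$ with $|\alpha|=D$. It exists because every function on $K$, and in particular $\mu$ itself, is the restriction of a polynomial.

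\begin{lemma}\label{lem:positive}
If $\mu$ has order $D$, and $F$ is a real polynomial such that $F-h_{2D}$ has degree less than $2D$, then
\[
\sum_{x,y\in K}\mu(x)\mu(y)F(x+y)>0.
\]
\end{lemma}

\begin{proof}
For a polynomial $G(x,y)$, let $\Lambda(G)=\sum_{x,y\in K}\mu(x)\mu(y)G(x,y)$. This is a linear functional, and $\Lambda(x^\alpha y^\beta)=0$ whenever $|\alpha|<D$ or $|\beta|<D$. In particular, $\Lambda$ vanishes on polynomials of total degree less than $2D$, so we may assume that $F=h_{2D}$.

Let $\xi=(\xi_1,\dots,\xi_m)$ consist of independent exponential random variables with mean $1$. Then $\Ex[\xi^\alpha]=\alpha!$, and the multinomial theorem gives $h_j(s)=\Ex[\langle s,\xi\rangle^j]/j!$. Therefore
\[
h_{2D}(x+y)=\sum_{i=0}^{2D}\Ex\left[\frac{\langle x,\xi\rangle^{i}}{i!}\cdot\frac{\langle y,\xi\rangle^{2D-i}}{(2D-i)!}\right].
\]
The $i$-th term is homogeneous of degree $i$ in $x$ and of degree $2D-i$ in $y$, so $\Lambda$ vanishes on it unless $i=D$. It follows that $\Lambda(h_{2D}(x+y))=\Ex[p(\xi)^2]$, where
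\[
p(u)=\sum_{x\in K}\mu(x)\frac{\langle x,u\rangle^D}{D!}=\sum_{|\alpha|=D}\Big(\sum_{x\in K}\mu(x)x^\alpha\Big)\frac{u^\alpha}{\alpha!}.
\]
By the definition of order, $p$ is a nonzero real polynomial. Since $\xi$ has positive density on an open set, $\Ex[p(\xi)^2]>0$.
\end{proof}

Together, the two lemmas give the bound that we need.

\begin{proposition}\label{prop:sumset}
Let $d,q$ be positive integers and let $K\subseteq[q]^m$. If $x+y$ is $d$-scattered for all $x,y\in K$ (including $x=y$), then $|K|\le\binom{dq+m}{m}$.
\end{proposition}

\begin{proof}
Suppose that $|K|>\binom{dq+m}{m}$. The right-hand side is the number of monomials of degree at most $dq$ in $m$ variables. Thus the linear system
\[
\sum_{x\in K}\mu(x)x^\alpha=0\qquad(|\alpha|\le dq)
\]
has more unknowns than equations, and so it has a nonzero real solution $\mu$. The order $D$ of $\mu$ exceeds $dq$.

All sums $x+y$ lie in $T^m$ for $T=\{2,\dots,2q\}$. As $K$ is nonempty, $T^m$ contains a $d$-scattered vector, so $d|T|\ge m$. Also, $2D>2dq>d|T|-m$. Take $F_{2D}$ from Lemma~\ref{lem:vanish}. Then every term of $\sum_{x,y\in K}\mu(x)\mu(y)F_{2D}(x+y)$ is zero, while by Lemma~\ref{lem:positive} the sum is positive. This is a contradiction.
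\end{proof}

\subsection{From Votes to Scores}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $d=k-1$. The second statement is Proposition~\ref{prop:piles}. For the first, let $E$ be a $k$-antagonism-free election with candidates $c_1,\dots,c_m$, and let $q\ge m$. A \emph{score vector} of a vote $\succ$ is a vector $x\in[q]^m$ with $x_i>x_j$ whenever $c_i\succ c_j$. Each vote has exactly $\binom qm$ score vectors, and a score vector determines its vote. So the set $K$ of all score vectors of votes in $E$ has size $N(E)\binom qm$.

Let $x,y\in K$, and suppose that $x_i+y_i$ takes the same value for all $i$ in a set $I$ of size $k$. Then
\[
x_i-x_j=-(y_i-y_j)\ne0\qquad\text{for all distinct }i,j\in I.
\]
Hence the votes of $x$ and $y$ rank $\{c_i:i\in I\}$ in opposite orders, which is impossible in $E$. So all sums $x+y$ are $d$-scattered, and Proposition~\ref{prop:sumset} gives
\[
N(E)\le\binom{dq+m}{m}\Big/\binom qm .
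\]
This holds for every $q\ge m$, and the right-hand side tends to $d^m$ as $q\to\infty$.
\end{proof}

\begin{example}
With ten candidates, any $1025$ distinct votes contain an antagonism over three candidates, while the $252$ votes of $P_{10,2}$ do not. The pattern-avoidance argument needs more than $16796$ distinct votes (the tenth Catalan number). For comparison, the Sushi election analyzed in~\cite{JLLS} has ten candidates and $5000$ voters.
\end{example}

We can also fix the number of votes and ask about the number of candidates. For $2\le N\le m!$, let $A(m,N)$ be the largest $k$ such that every election with $m$ candidates and at least $N$ distinct votes has an antagonism over $k$ candidates.

\begin{corollary}\label{cor:size}
Let $2\le N\le m!$ and $d=\lceil N^{1/m}\rceil$. Then $d\le A(m,N)\le\lceil eN^{1/m}\rceil$. If moreover $m\ge d(d+1)\ln(m+1)$, then $A(m,N)\in\{d,d+1\}$.
\end{corollary}

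\begin{proof}
We have $2\le d\le m$ and $N>(d-1)^m$, so Theorem~\ref{thm:main} gives $A(m,N)\ge d$. Let $d'=\lceil eN^{1/m}\rceil$. The bound $A(m,N)\le d'$ is trivial if $d'\ge m$. Otherwise it is witnessed by $P_{m,d'}$, which has at least $(d'/e)^m\ge N$ votes. Under the last assumption, $d+1\le m$ and
\[
N(P_{m,d+1})\ge\frac{(d+1)^m}{(m+1)^d}\ge d^m\cdot\frac{e^{m/(d+1)}}{(m+1)^d}\ge d^m\ge N.\qedhere
\]
\end{proof}

Proposition~\ref{prop:sumset} does not require $K$ to come from an election, and it has the following geometric consequence.

\begin{corollary}\label{cor:volume}
Let $2\le k\le m$. A convex set $Q\subseteq[0,1]^m$ in which no point has $k$ equal coordinates has volume at most $(k-1)^m/m!$. This is optimal up to a factor of $(m+1)^{k-2}$.
\end{corollary}

\begin{proof}
Let $K_q=\{x\in[q]^m:x/q\in Q\}$. For $x,y\in K_q$, the point $(x+y)/(2q)$ lies in $Q$, so $x+y$ is $(k-1)$-scattered. Bounded convex sets are Jordan measurable, and hence
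\[
\mathrm{vol}(Q)=\lim_{q\to\infty}\frac{|K_q|}{q^m}\le\lim_{q\to\infty}\frac1{q^m}\binom{(k-1)q+m}{m}=\frac{(k-1)^m}{m!}.
\]
Conversely, the points of the cube whose coordinates strictly decrease along each pile of $P_{m,k-1}$ form a convex set of the required kind. Its volume is $N(P_{m,k-1})/m!$.
\end{proof}

\begin{remark}
Consider a linear decision tree that tests whether some $k$ of $m$ real numbers are equal. The inputs reaching each leaf form a convex set, and almost all inputs are negative. By Corollary~\ref{cor:volume}, at least $m!/(k-1)^m$ leaves receive a set of positive volume. At each node, at most two branches receive positive volume, so the depth is at least $\log(m!/(k-1)^m)\ge m\log\frac{m}{e(k-1)}$. Thus the volume method alone exceeds the bound $m\log_3\frac m{3k}$, obtained topologically in~\cite{BL}, whenever the latter is positive.
\end{remark}

\section{Antagonizing Many Voters}\label{sec:many}

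Theorem~\ref{thm:main} provides two antagonized voters, whereas a subelection is informative only if it has many. Their number grows quickly once the threshold is passed.

\begin{corollary}\label{cor:many}
For every election $E$ with $m$ candidates and every $2\le k\le m$,
\[
\maxan(E,k)\ge\frac{4\,\big(N(E)-(k-1)^m\big)}{m(m-1)\cdots(m-k+1)}.
\]
\end{corollary}

\begin{proof}
There are $m(m-1)\cdots(m-k+1)/2$ pairs $\{t,\bar t\}$. From each pair, choose a tuple with the smaller number of supporters in $E$, breaking ties arbitrarily, and delete these supporters. This removes at most $\maxan(E,k)/2$ voters per pair. The remaining voters have no antagonism over $k$ candidates, so they cast at most $(k-1)^m$ distinct votes.
\end{proof}

Under impartial culture, a constant share of the voters is antagonized. Exponentially many distinct votes do not guarantee this, but any fixed power of $m!$ does, provided that votes are not repeated. To cover repeated votes as well, let $H(E)$ be the Shannon entropy of the vote of a uniformly random voter. If the votes are pairwise distinct, then $H(E)=\log n$.

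\begin{theorem}\label{thm:share}
Fix $k\ge2$.
\begin{enumerate}
\item[(a)] For every $\varepsilon>0$ there are $\delta>0$ and $m_0$ such that every election $E$ with $m\ge m_0$ candidates, $n$ voters, and $H(E)\ge\varepsilon\log m!$ satisfies $\maxan(E,k)\ge\delta n$.
\item[(b)] For all $m\ge k$ and $j\in[m]$ there is an election $E$ with $m$ candidates and $n\ge(m!)^{j/m}$ pairwise distinct votes such that $\maxan(E,k)\le2(j/m)^{\lfloor k/2\rfloor}n$.
\end{enumerate}
\end{theorem}

Part (a) rests on the following entropy bound.

\begin{lemma}\label{lem:entropy}
Let $B\ge2$ be an integer. If $\maxan(E,k)\le B^{-3k-1}n$, then
\[
H(E)\le\frac{\log(64k)}{\log B}\,m\log m+2m\log B.
\]
\end{lemma}

\begin{proof}
Let $\delta=B^{-3k-1}$. Let $\sigma$ be the vote of a uniformly random voter, and let $\sigma_S$ be its restriction to $S\subseteq C$. Two independent random voters rank a given $k$-set in opposite orders with probability
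\[
\sum_{\{t,\bar t\}}\frac{2n(t)n(\bar t)}{n^2}\le\delta\sum_{\{t,\bar t\}}\frac{\max\{n(t),n(\bar t)\}}{n}\le\delta,
\]
where the sums range over pairs of opposite orderings of that set.

Fix $S\subseteq C$ of size $s\ge B^2$. By averaging, there is a fixed vote $\tau$ such that the expected number of $k$-subsets of $S$ ranked oppositely by $\sigma$ and $\tau$ is at most $\delta s^k$. Cut $S$, in the order of $\tau$, into consecutive blocks $S_1,\dots,S_B$. Cut $[s]$ into consecutive intervals $J_1,\dots,J_B$. In both cases, let each part have size $\lfloor s/B\rfloor$ or $\lceil s/B\rceil$. We claim that
\begin{equation}\label{eq:step}
H(\sigma_S)\le s\log(64k)+\sum_{b=1}^BH(\sigma_{S_b}).
\end{equation}
Let $W\in[B]^s$ be the word whose $i$-th letter is the index of the block containing the $i$-th candidate of $\sigma_S$. Since $W$ and $\sigma_{S_1},\dots,\sigma_{S_B}$ determine $\sigma_S$, it is enough to show that $H(W)\le s\log(64k)$.

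The \emph{cell} $(a,b)\in[B]^2$ consists of the positions in $J_a$ at which $W$ has letter $b$. Call it \emph{heavy} if it has at least $s/B^3$ positions, and let $R\subseteq[B]^2$ be the random set of heavy cells. If $|R|>2kB$, then some $k$ heavy cells have the same value of $a+b$. Choosing one position from each of them yields $k$ candidates ranked oppositely by $\sigma$ and $\tau$, and we get at least $(s/B^3)^k$ different $k$-sets in this way. By Markov's inequality,
\[
\Pr[\,|R|>2kB\,]\le\delta B^{3k}=1/B.
\]
We now reveal $W$ in four steps and bound the conditional entropy of each.
\begin{enumerate}
\item The set $R$ contributes at most $B^2\le s$.
\item The set $Z\subseteq[s]$ of positions outside heavy cells contributes at most $s$.
\item Since $|Z|\le B^2\cdot s/B^3=s/B$, the letters at positions in $Z$ contribute at most $(s/B)\log B\le s$.
\item Let $r_a$ be the number of heavy cells with first coordinate $a$. We have $r_a\ge1$, as some letter occurs at least $|J_a|/B\ge s/(2B^2)\ge s/B^3$ times in $J_a$. So there are at most $\prod_ar_a^{|J_a|}$ choices for the remaining letters. If $|R|\le2kB$, then $\sum_a|J_a|r_a\le(2s/B)\cdot2kB=4ks$, and by the AM--GM inequality the product is at most $(4k)^s$. In any case it is at most $B^s$. Hence this step contributes at most $s\log(4k)+(s/B)\log B\le s\log(4k)+s$.
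\end{enumerate}
The total is at most $s(4+\log(4k))=s\log(64k)$, which proves~\eqref{eq:step}.

Starting from $S=C$, we apply~\eqref{eq:step} in rounds, each time splitting all current sets of size at least $B^2$. A set created in round $i$ has size at most $\lceil m/B^i\rceil$, so there are at most $\log m/\log B$ rounds. Each contributes at most $m\log(64k)$. A final set $S$ has $H(\sigma_S)\le\log|S|!\le2|S|\log B$, and the final sets partition $C$. Adding up gives the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:share}]
For (a), take $B=\lceil(64k)^{2/\varepsilon}\rceil$ and $\delta=B^{-3k-1}$. If $\maxan(E,k)<\delta n$, then Lemma~\ref{lem:entropy} gives $H(E)\le\frac\varepsilon2m\log m+2m\log B$. This is less than $\varepsilon\log m!$ for all sufficiently large $m$.

For (b), let $C=[m]$. For every sequence of $j$ distinct candidates, create one vote that lists the other candidates in increasing order and then ends with this sequence. We say that the $j$ candidates are \emph{demoted} in this vote. The votes are pairwise distinct, and there are $n=m!/(m-j)!\ge(m!)^{j/m}$ of them.

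Consider a $k$-tuple $t$, and let $\ell$ and $\bar\ell$ be the lengths of the longest increasing prefixes of $t$ and $\bar t$. An increasing prefix and a decreasing suffix of $t$ share at most one entry, so $\ell+\bar\ell\le k+1$. By symmetry, assume that $\ell\le\lceil k/2\rceil$. In a vote that supports $t$, the entries of $t$ that are not demoted form an increasing prefix of $t$. Hence the last $\lfloor k/2\rfloor$ entries of $t$ are all demoted. The demoted set of a random vote is a uniformly random $j$-subset of $C$, so $n(t)\le(j/m)^{\lfloor k/2\rfloor}n$.
\end{proof}

\section{Summary and Future Work}

We studied how much diversity makes hidden antagonism unavoidable. For fixed $k$, the largest number of distinct votes in a $k$-antagonism-free election is $(k-1)^m$ up to a polynomial factor. For large $m$, impartial culture is a valid baseline, up to a constant factor, for elections whose entropy is a fixed fraction of the maximum. This constant tends to zero with the fraction.

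Two quantitative gaps remain. First, for fixed $k$ the pile elections have $\Theta\big((k-1)^m/m^{(k-2)/2}\big)$ votes, and we do not know whether this polynomial factor is the right one. In particular, is $\binom m{\lfloor m/2\rfloor}$ the exact maximum for $k=3$? Second, the best $\delta$ in Theorem~\ref{thm:share} lies between $2^{-O(1/\varepsilon)}$ and $O(\varepsilon^{\lfloor k/2\rfloor})$ for fixed $k$, and we have not determined its order.

\end{document}
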